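# The No-Exit Rule Accelerates Threshold Gradient Descent

Claude

*Autonomous unpublished manuscript*

This article determines how fast nested threshold gradient descent (NTGD) converges. Zhang (2007) forbade variables to leave the active set so that threshold gradient descent (TGD) would have a tractable continuous version. We show that this rule also changes the rate. For every smooth convex loss, the NTGD satisfies a dimension-free oracle inequality. For least squares targets in the unit $\ell_1$ ball, its worst-case loss at time $T$ and threshold $\tau$ has exact order $(1+\tau^2\log T)/T$. The original TGD is slower by a fixed power of $T$, however small $\tau>0$ may be. With a hard entrance threshold $\tau>1$, the NTGD reaches squared error $m^{-1+o(1)}$ with $m$ variables on every design. This is the optimal exponent, attained without refitting or rescaling the coefficients. Early stopping then achieves the minimax prediction rate for $\ell_1$ balls up to a factor $n^{o(1)}$.

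**Key Words:** Early stopping; Gradient flow; Greedy approximation; Oracle inequality; Variable selection.

## 1. INTRODUCTION

Let $L$ be a convex loss on $\mathbb R^p$ with a locally Lipschitz gradient. Along a trajectory with $\beta(0)=0$, write $g(t)=-\nabla L(\beta(t))$ and $g^*(t)=\max_j|g_j(t)|$. The TGD of Friedman and Popescu (2004) is the recursion
$$
\beta_j(t+\Delta)=\beta_j(t)+\Delta\,g_j(t)\,I\{|g_j(t)|\ge\tau g^*(t)\},\qquad t=0,\Delta,2\Delta,\ldots \tag{1.1}
$$
Zhang (2007) found that the corresponding differential equation need not have a piecewise analytic solution. His remedy was to keep updating every variable that has ever passed the threshold. This gives the NTGD
$$
d\beta(t)=P(t)g(t)\,dt, \tag{1.2}
$$
where $P(t)$ projects onto the coordinates in an increasing set $A(t)$. He proved convergence of the loss, without a rate.

We ask whether the no-exit rule is only a technical convenience. Let $\mathcal D$ be the class of problems, of all dimensions, with
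$$
L(\beta)=\|y-X\beta\|^2/2,\qquad \max_j\|x_j\|\le1,\qquad y=Xb\ \text{ for some }\|b\|_1\le1, \tag{1.3}
$$
where $x_j$ are the columns of $X$. For $0<\tau\le1$ and $T\ge1$ we prove, with absolute constants, that
$$
\sup_{\mathcal D}L(\beta_{\rm NTGD}(T))\asymp\frac{1+\tau^2\log T}{T},\qquad
\sup_{\mathcal D}L(\beta_{\rm TGD}(T))\gtrsim\frac{\tau^2\,T^{1/300}}{T}. \tag{1.4}
$$
The separation persists when both methods are run in discrete time with the same step size.

Section 2 proves an oracle inequality for general $L$ and the first half of (1.4). Section 3 proves the second half. Section 4 shows that a hard entrance threshold keeps the number of variables nearly linear in time, which turns the rate in $T$ into a rate in model size. Section 5 derives a prediction bound, and Section 6 lists open points.

The closest earlier results concern greedy approximation. On $\mathcal D$, squared error $O(1/m)$ with $m$ variables is attained by methods that rescale the current fit (Jones 1992) or refit it on the selected variables (DeVore and Temlyakov 1996; Shalev-Shwartz, Srebro, and Zhang 2010). Barron, Cohen, Dahmen, and DeVore (2008) gave the statistical consequences. Matching pursuit does neither and is polynomially slower (Livshitz and Temlyakov 2003). Its exponent for squared error is about $0.36$ (Klusowski and Siegel 2023).

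Gradient steps on a growing active set appear in gradient pursuit (Blumensath and Davies 2008) and blended matching pursuit (Combettes and Pokutta 2019). The constants in their guarantees, as in those of Locatello et al. (2018), depend on the dictionary or on a level set of the loss, and are not uniform over $\mathcal D$. We know of no earlier dimension-free rate for (1.2).

Below, $\|\cdot\|$ is the Euclidean or operator norm, and a superscript $+$ marks a value after one discrete step. We assume $g(0)\ne0$.

## 2. THE RATE OF THE NESTED TRAJECTORY

### 2.1 THE VARIABLE SELECTOR

Fix $\tau>0$ and let $g_*(t)=\max_{j\in A(t)}|g_j(t)|$, with $g_*=0$ for the empty set. Whenever some inactive index has $|g_j|\ge\tau g_*$, we admit the inactive index with the largest $|g_j|$, taking the smallest index in a tie. We then update $g_*$ and repeat until no index qualifies. Between admissions, (1.2) is the gradient flow of a convex function, so the trajectory exists for all $t\ge 0$.

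For $\tau\le1$ this is the selector (2.6) of Zhang (2007). For $\tau>1$ it is his hard-in rule (4.10), with no exits and with ties broken as above. The *discrete NTGD* applies the same rule at $t=0,\Delta,2\Delta,\ldots$ and moves by $\Delta Pg$. In all cases,
$$
\beta_j(t)=0\quad\text{and}\quad|g_j(t)|\le\tau\|P(t)g(t)\|,\qquad j\notin A(t). \tag{2.1}
$$
An entering variable always has $|g_j|\ge\min(\tau,1)g^*$.

### 2.2 AN ORACLE INEQUALITY

**Theorem 1.** *Let $b\in\mathbb R^p$, $f(t)=L(\beta(t))-L(b)$, and $a\ge\tau\|b\|_1$ with $a>0$. Whenever $f(t)>0$, the NTGD satisfies*
$$
\|\beta(t)-b\|^2+tf(t)\le\|b\|^2+a^2\log\{f(0)/f(t)\}. \tag{2.2}
$$
*Consequently, for all $t>0$,*
$$
L(\beta(t))\le L(b)+\frac{\|b\|^2+a^2\log\{e+tf(0)_+/a^2\}}{t}. \tag{2.3}
$$
*If $\nabla L$ is Lipschitz with constant $1/\Delta$, the discrete NTGD satisfies both bounds with $\|b\|^2+\Delta f(0)_+$ in place of $\|b\|^2$ and $2a^2$ in place of $a^2$.*

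**Remark.** Up to the logarithm, the penalty in (2.3) is $\|b\|^2+\tau^2\|b\|_1^2$. The proof starts from the usual distance argument for gradient flow. The no-exit rule makes the extra term in that argument depend on $\|b\|_1$ alone, and not on $\|\beta(t)\|_1$.

**Proof:** The function $f$ is nonincreasing, so it is positive on $[0,t]$. Convexity gives $f\le g^{tr}(b-\beta)$. By (2.1),
$$
2(Pg)^{tr}(\beta-b)=-2g^{tr}(b-\beta)+2\sum_{j\notin A}g_jb_j
\le-2f+2a\|Pg\|\le-f+a^2\|Pg\|^2/f. \tag{2.4}
$$
The left side is the derivative of $\|\beta-b\|^2$, and $\|Pg\|^2=-f'$. Integration gives (2.2). If $f(t)\le a^2/t$, then (2.3) is immediate. Otherwise it follows from (2.2).

In discrete time, the Lipschitz condition gives $\Delta\|Pg\|^2\le2(f-f^+)$. Combining this with (2.4) and $1-f^+/f\le\log(f/f^+)$, we obtain
$$
\|\beta^+-b\|^2\le\|\beta-b\|^2-\Delta f^++\Delta(f-f^+)+2a^2\log(f/f^+).
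$$
Summing over the steps completes the proof. $\square$

### 2.3 THE LOGARITHM IS NECESSARY

**Theorem 2.** *For $T\ge1$, the NTGD satisfies*
$$
c\,\frac{1+\tau^2\log T}{T}\le\sup_{\mathcal D}L(\beta(T))\le C\,\frac{1+\tau^2\log T}{T}.
$$
*The positive constants $c$ and $C$ are absolute for $\tau\le1$ and depend only on $\tau$ for $\tau>1$.*

**Proof:** The upper bound is (2.3) with $a=\tau$ and $f(0)\le1/2$. The scalar problem $x_1=y=T^{-1/2}$ has loss $e^{-2}/(2T)$. It remains to obtain the logarithmic term.

Put $Q=4\max(\tau,1)$, $w=\min(\tau,1)/(6Q)$ and $s_k=Q^{-k}$. For $N\ge2$ and orthonormal vectors $e_k$, define
$$
x_k=s_k^{1/2}e_k\quad(1\le k\le N),\qquad x_0=y=w\sum_{k=1}^{N+1}s_k^{1/2}e_k .
$$
This problem is in $\mathcal D$. Let $\theta_k$ be the entrance time of variable $k$. Until variable $0$ enters,
$$
\beta_k=w(1-u_k),\qquad g_k=ws_ku_k,\qquad g_0=w^2\sum_{k=1}^{N+1}s_ku_k,
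$$
where $u_k=\exp\{-s_k(t-\theta_k)_+\}$ and $u_{N+1}=1$.

During this period the variables $1,2,\ldots$ enter in order, and by induction variable $k$ is active at time $1/s_k$. Indeed, at that time each $j<k$ has
$$
s_ju_j\le s_je^{1-s_j/s_k}\le s_kQe^{1-Q}\le s_k/\max(\tau,1),
$$
so $k$ would qualify if it were still inactive. Hence $e^{-s_kt}\le u_k\le e^{1-s_kt}$ during this period.

For $t\le t_*=1/s_N$, let $l\ge1$ be the least index with $s_lt\le1$. Then $g_l\ge ws_l/e$, whereas
$$
\sum_ks_ku_k\le\sum_{k\ge l}s_k+Qs_l\sum_{i\ge0}Q^ie^{1-Q^i}\le2Qs_l .
$$
Thus $g_0\le2eQw\,g_l<\min(\tau,1)g^*$, and variable $0$ does not enter in $[0,t_*]$. It follows that
$$
L(\beta(t_*))\le Qw^2s_N,\qquad \beta_k(t_*)\ge0.95w\quad(1\le k<N).
$$

These coefficients must be undone before the loss can become much smaller. Suppose $L(\beta(T))<w^2s_{N+1}/32$. The last residual coordinate gives $|1-\beta_0(T)|<1/4$, so $T>t_*$. The other coordinates then give $\beta_k(T)<w/2$ for $k\ge1$. By the Cauchy–Schwarz inequality,
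$$
(N-1)w^2/5<\|\beta(T)-\beta(t_*)\|^2\le T\int_{t_*}^T\|Pg\|^2dt\le TQw^2s_N .
$$
Therefore $L(\beta(T))\ge w^2Q^{-N-1}/32$ whenever $T\le(N-1)Q^{N-1}/5$. The least such $N\ge2$ gives
$$
L(\beta(T))\ge\frac{w^2\log T}{480\,Q^3\log(2Q)\,T}.\qquad\square
$$

## 3. THE COST OF EXITS

In the example above, the NTGD builds up unnecessary coefficients whose squared norm is logarithmic in $T$. The TGD can freeze such coefficients, and then they can compound.

**Theorem 3.** *There is an absolute $c>0$ with the following property. For every $0<\tau\le1$ and $T\ge1$, there is a problem in $\mathcal D$, with $\|X\|\le1$ and $p=O(\tau^{-2}\log(eT))$, on which the TGD (1.1) satisfies*
$$
L(\beta(t))\ge c\,\tau^2\,T^{-1+1/300}
$$
*for every step size $0<\Delta\le1$ and every iterate with $t\le T$.*

**Remark.** The bound passes to every limit of TGD paths as $\Delta\to0$. On the same data and with the same $\Delta$, Theorem 1 bounds the loss of the discrete NTGD by $O\{(1+\tau^2\log t)/t\}$ for $t\ge1$. At $\tau=0$ the TGD is gradient descent, with rate $1/t$. Its worst-case exponent is therefore discontinuous at zero.

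**Remark.** For $\tau\le1$, the examples in Theorems 2 and 3 can be given unit-length columns. Replace $x_j$ by the pair $x_j\pm(1-\|x_j\|^2)^{1/2}z_j$, with new orthonormal directions $z_j$. The two coefficients of each pair remain equal. Their sum follows the original trajectory with time and step size doubled.

**Proof:** *The design.* Put
$$
K=1/(2\tau),\quad M=\lceil10^6K^2\rceil,\quad q=10^{-10},\quad\kappa=10^{-4},\quad s_j=q^j/M .
$$
There is one true variable, with coefficient $\beta_0$. At each level $j=1,\ldots,N$ there are $M$ identical *workers*, whose coefficients sum to $v_j$, and one *pacer*, with coefficient $\alpha_j$. The pacers serve to raise the threshold. Define $(X,y)$ by letting the $j$th residual be $s_j^{1/2}u_j$, where
$$
u_j=S_{j-1}/16-v_j-K\alpha_j,\qquad S_j=1-\beta_0+v_1+\cdots+v_j .
$$
Then $y=x_0$. Row $j$ of $X$ has squared norm at most $(j+2)q^j$, so $\|X\|\le1$.

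Write $F_j=s_ju_j$, $F^*=\max_j|F_j|$ and $U_j=\sum_{l\ge j}F_l$. The negative gradient is $U_1/16$ for the true variable, $F_j-U_{j+1}/16$ for a worker of level $j$, and $KF_j$ for its pacer. Consequently,
$$
g^*\ge KF^*,\qquad\tau g^*\ge F^*/2,\qquad
\Phi_j:=\frac12\sum_{i<j}s_iu_i^2\le\frac{(F^*)^2}{s_{j-1}}. \tag{3.1}
$$
Since $\Delta\le1$, a TGD step $d$ satisfies
$$
L-L^+\ge\frac12\sum_i|g_i||d_i|=\frac{\|d\|^2}{2\Delta}. \tag{3.2}
$$

*The stages.* Stage $j$ begins at an iterate at which $V=S_{j-1}>0$ and
$$
L\le s_jV^2/2,\qquad v_l=0\ \text{ and }\ K|\alpha_l|\le25\kappa V\quad(l\ge j). \tag{3.3}
$$
With $V$ held at this initial value, the stage ends at the first iterate with $L\le qs_jV^2/2$. The origin begins stage 1 with $V=1$. We claim that throughout stage $j$:

(a) no worker of a level above $j$ moves;

(b) the $\ell_1$ lengths of the steps sum to at most $8V$;

(c) the quantities $K^2\Delta F^*$ sum over the steps to at most $\kappa V$.

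Assume these up to an iterate that does not end the stage. We verify them after the next step.

By (b), $|S_j|\le9V$. A step changes $K\alpha_l$ by at most $K^2\Delta F^*$, so (c) gives $K|\alpha_l|\le26\kappa V$ for $l\ge j$. Thus $|u_l|\le0.6V$ for $l>j$. These rows contribute at most $qs_jV^2/4<L/2$ to the loss. By (3.1),
$$
L\le2\Phi_{j+1}\le2(F^*)^2/s_j,\qquad\sum_{l>j}|F_l|\le qs_jV\le2\sqrt q\,F^*. \tag{3.4}
$$
The later workers are therefore below the threshold, which proves (a).

By (3.1) and (3.2), $F^*\|d\|_1/4\le L-L^+\le2\sqrt L(\sqrt L-\sqrt{L^+})$. With (3.4), this gives
$$
\|d\|_1\le8\sqrt2\,(\sqrt L-\sqrt{L^+})/\sqrt{s_j}.
$$
Summation proves (b).

Call the true variable and all variables of levels below $j$ *old*. The function $\Phi_j$ involves only old variables, and its Hessian has norm at most one. In each old coordinate, its negative gradient differs from $g_i$ by at most $|U_j|/16\le F^*/8\le\tau g^*/4$. Hence
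$$
\Phi_j-\Phi_j^+\ge\frac14\sum_{i\ \rm old}|g_i||d_i|.
$$
Put $\zeta=(\Phi_j^{1/2}-(\Phi_j^+)^{1/2})/s_{j-1}^{1/2}$. Then $\zeta\ge0$, and (3.1) yields
$$
\sum_{i\ \rm old}|g_i||d_i|\le8F^*\zeta,\qquad\sum_{i\ \rm old}|d_i|\le16\zeta. \tag{3.5}
$$
By (3.3), the values of $\zeta$ in the stage sum to at most $\sqrt q\,V$.

If the workers of level $j$ move, their absolute gradient is at least $F^*/2$. In that case $K^2\Delta F^*\le(2K^2/M)|v_j^+-v_j|$.

Suppose they do not move. By (3.4), no later variable attains $g^*$. Nor does pacer $j$, since otherwise $|F_j|=F^*$ and $\tau g^*=F^*/2$, and the workers would qualify. So an old variable attains $g^*$. Then $\Delta(g^*)^2\le8F^*\zeta$ by (3.5), and $K^2\Delta F^*\le8\zeta$ by (3.1).

The two kinds of steps together contribute at most $(16K^2/M+8\sqrt q)V\le\kappa V$. This proves (c).

*Growth and duration.* At the end of the stage, (3.5) gives $S_{j-1}\ge(1-16\sqrt q)V$. Also $|u_j|\le\sqrt q\,V$ and $K|\alpha_j|\le26\kappa V$. Therefore
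$$
v_j=S_{j-1}/16-u_j-K\alpha_j\ge V/20,\qquad S_j\ge(26/25)V.
$$
Thus (3.3) holds for the next stage, with $V$ multiplied by at least $1.04$.

The workers have moved a squared distance of at least $V^2/(400M)$. If the stage has $k$ steps, (3.2) and the Cauchy–Schwarz inequality give $V^2/(400M)\le k\Delta s_jV^2$. Hence $k\Delta\ge q^{-j}/400$.

Choose the least $N$ with $q^{-N}/400>T$. No iterate with $t\le T$ has completed stage $N$. Since $q^{-1/300}\le1.04^2\le q^{-1}$, each such iterate has
$$
L>\frac{s_{N+1}}2\,1.04^{2(N-1)}\ge\frac{q^2}{2M}\,(q^{N-1})^{299/300}\ge\frac{q^2}{2M}(400T)^{-299/300}.
$$
Finally, $M=O(\tau^{-2})$ and $p=1+N(M+1)$. $\square$

## 4. THE NUMBER OF SELECTED VARIABLES

In this section $\tau>1$, $L(\beta)=\|y-X\beta\|^2/2$ and $\|x_j\|\le1$. The response $y$ is arbitrary. Let variables $j_1,j_2,\ldots$ enter at times $t_1=0,t_2,\ldots$, and set $\lambda_k=g^*(t_k)$. The times are strictly increasing, and
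$$
|g_{j_k}(t_k)|=\lambda_k>0,\qquad|g_{j_k}(t_{k+1})|\le\lambda_{k+1}/\tau. \tag{4.1}
$$
If fewer than $m$ variables ever enter, put $t_m=\infty$. The limit $\beta(\infty)$ minimizes $L$, by (2.1). In either case $\beta(t_m)$ has at most $m-1$ nonzero coordinates.

For $H\ge16$, write
$$
\Psi(H)=\exp\big\{C_\tau\sqrt{\log H\,\log\log H}\big\}=H^{o(1)}.
$$
The constant $C_\tau$ depends only on $\tau$ and may increase from one statement to the next.

### 4.1 ENTRANCES CANNOT CROWD

Theorem 1 controls the loss in terms of time. The difficulty is that the active Gram matrix can have norm of order $m$, so the gradients can change on a time scale $1/m$. We show that the average time between entrances is nevertheless only subpolynomially small.

**Proposition 1.** *Suppose $t_m<\infty$, and let $\lambda=\min_{k\le m}\lambda_k$ and $H\ge\max(16,m,\|y\|/\lambda)$. If $m\ge\Psi(H)$, then $t_m\ge m/\Psi(H)$.*

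For the proof, put $\bar g(t)=\max_{k\le m}|g_{j_k}(t)|$ and
$$
\rho=1-1/\tau,\qquad\delta=\rho/128,\qquad\eta=\exp\{-\sqrt{\log H\log\log H}\}\ge1/H .
$$
We use Markov's inequality: a polynomial $\pi$ of degree at most $d$ satisfies $\max_J|\pi'|\le2d^2\max_J|\pi|/|J|$ on any interval $J$ (Borwein and Erdélyi 1995).

**Lemma 1.** *There is an integer $R$, with $2\le R\le C_\tau\log^6H$, such that the following holds. Let $I\subset[0,t_m]$ be a closed interval containing at most $N$ entrance times, where $N\ge1$ and $N|I|\le\delta\eta$. Suppose $\bar g\le\Lambda$ on $I$. Then all but at most $R$ of these times are covered by at most $R$ closed subintervals on which $\bar g\le\eta\Lambda$.*

**Proof:** If $\Lambda<\lambda$, there are no entrance times in $I$, so assume $\Lambda\ge\lambda$. Let $t_I$ be the left endpoint of $I$. Put $r=y-X\beta$ and $K=\sum_{j\in A(t_I)}x_jx_j^{tr}$. On $I$,
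$$
r'=-Kr-\sum_{j\in A(t)\setminus A(t_I)}g_jx_j .
$$
Since $K$ is nonnegative definite, variation of constants gives
$$
\|r(t)-e^{-(t-t_I)K}r(t_I)\|\le N|I|\Lambda\le\delta\eta\Lambda. \tag{4.2}
$$

Let $s=\lceil\log_2m\rceil$. Cover the range of $t-t_I$ by $[0,1/m]$ and the intervals $[2^i/m,2^{i+1}/m]$, $0\le i<s$. On each piece, expand the exponential in (4.2) about the midpoint $c$. The term of order $l$ has operator norm at most $2^{-l}$. On the first piece this follows from $\|K\|\le m$, and on the others from $\|K^le^{-cK}\|/l!\le c^{-l}$.

Truncate at degree $d=\lceil\log_2(H^2/\delta)\rceil$. The resulting error is at most $2^{-d}\|y\|\le\delta\eta\Lambda$. Thus, on the part of $I$ in each piece, there are polynomials $\pi_k$ of degree at most $d$ with
$$
|\pi_k(t)-g_{j_k}(t)/(\eta\Lambda)|\le2\delta,\qquad k\le m. \tag{4.3}
$$

Set $\phi=(\sum_k\pi_k^{2s})^{1/(2s)}$, so that $\max_k|\pi_k|\le\phi\le2\max_k|\pi_k|\le4H$. Since $\phi^{2s}$ is a polynomial, each piece splits into at most $2sd$ intervals on which $\phi$ is monotone. Split each of these into an interval where $\phi\le1/2$ and $O(\log H)$ intervals $J$ where $v\le\phi\le2v$ for some $v\ge1/2$. On intervals of the first kind, $\bar g\le\eta\Lambda$ by (4.3).

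Suppose $t_k$ and $t_{k+1}$ lie in one interval $J$ of the second kind. By (4.1), the absolute increments of $g_{j_k}$ and $g_{j_{k+1}}$ between these times sum to at least
$$
(\lambda_k-\lambda_{k+1}/\tau)+(\lambda_{k+1}-\lambda_k)=\rho\lambda_{k+1}.
$$
Moreover, $\lambda_{k+1}/(\eta\Lambda)\ge v/2-2\delta\ge v/4$. Markov's inequality and (4.3) now give
$$
\rho v/4\le8d^2v\,(t_{k+1}-t_k)/|J|+8\delta .
$$
Since $8\delta\le\rho v/8$, the interval $J$ contains at most $1+64d^2/\rho$ entrance times. There are $O(s^2d\log H)$ intervals in all, which proves the lemma. $\square$

**Proof of Proposition 1:** Put $D=\lfloor(\log H/\log\log H)^{1/2}\rfloor+1$ and $N=2R^D$. Suppose $N$ consecutive entrance times in $[0,t_m]$ span an interval of length at most $\delta\eta/N$.

Apply Lemma 1 to that interval with $\Lambda=\|y\|$, then to the resulting subintervals, and so on for $D$ rounds. On the remaining intervals $\bar g\le\eta^D\|y\|<\lambda$, so they contain no entrance. The original interval therefore contained at most $R+R^2+\cdots+R^D<N$ entrances, a contradiction.

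For $m\ge N$, it follows that
$$
t_m\ge\lfloor m/N\rfloor\,\delta\eta/N\ge m\delta\eta/(2N^2).
$$
Our choices give $2N^2/(\delta\eta)\le\Psi(H)$. $\square$

### 4.2 THE APPROXIMATION RATE

**Theorem 4.** *Let $\tau>1$, $B>0$, $\|b\|_1\le B$ and $H\ge\max(16,m,\|y\|/B)$. If $m\ge\Psi(H)$, then*
$$
L(\beta(t_m))\le L(b)+\Psi(H)B^2/m .
$$
*In particular, $\sup_{\mathcal D}L(\beta(t_m))=m^{-1+o(1)}$.*

**Remark.** No method has a better exponent. With $2m$ orthonormal columns and coefficients $1/(2m)$, every $m$-sparse vector has loss at least $1/(8m)$. The condition $\tau>1$ is also needed, since for $\tau\le1$ any number of identical columns $x_j=y$ enter at time zero.

**Proof:** Define $f$ as in Theorem 1. We may assume $t_m<\infty$ and $f(t_m)>B^2/m$. Then $f(0)/f(t)\le H^3$ on $[0,t_m]$. With $W^2=1+3\tau^2\log H$, inequality (2.2) gives
$$
\|\beta(t)-b\|\le WB\quad(t\le t_m),\qquad t_mf(t_m)\le W^2B^2. \tag{4.4}
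$$
For $k\le m$, convexity and the sparsity of $\beta(t_k)$ imply
$$
B^2/m<f(t_k)\le\lambda_k\|b-\beta(t_k)\|_1\le\lambda_k(1+\sqrt m\,W)B.
$$
Hence $\|y\|/\min_{k\le m}\lambda_k\le C_\tau H^3$. Apply Proposition 1 with $C_\tau H^3$ in place of $H$, and insert its bound on $t_m$ into (4.4). This proves the inequality.

On $\mathcal D$ we may take $B=1$ and $H=m$ for large $m$. The remark supplies the matching lower bound. $\square$

## 5. PREDICTION ON ARBITRARY DESIGNS

Consider the linear model with the data divided by $\sqrt n$:
$$
y=X\beta^*+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2I_n/n),\qquad\max_j\|x_j\|\le1. \tag{5.1}
$$
Put $\nu=\sigma^2\log(ep)/n$. Following the penalized stopping of Barron et al. (2008), let $\hat m\ge1$ minimize $L(\beta(t_m))+6\nu m$, and set $\hat\beta=\beta(t_{\hat m})$. This rule does not use $\|\beta^*\|_1$.

**Theorem 5.** *Let $\tau>1$, and let $n$ exceed a constant depending only on $\tau$. Suppose $\|\beta^*\|_1\le B$ with $\sqrt\nu\le B\le\sigma\sqrt n$. For every design in (5.1), with probability at least $1-1/p-e^{-n/2}$,*
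$$
\|X(\hat\beta-\beta^*)\|^2\le\Psi(n)\,\sigma B\sqrt{\log(ep)/n}.
$$

**Remark.** For fixed $B$ and $\sigma$, with $p\ge n$ and $\log p=o(n)$, the order $\sqrt{(\log p)/n}$ is minimax already for well-conditioned designs (Raskutti, Wainwright, and Yu 2011).

**Proof:** Let $\Pi_A$ project onto the span of $X\beta^*$ and $\{x_j:j\in A\}$. We use the bound $\Pr\{\chi_k>\sqrt k+\sqrt{2x}\}\le e^{-x}$, together with a union bound in which $x=(|A|+1)\log(ep)$. With the stated probability,
$$
\|\varepsilon\|\le2\sigma,\qquad\|\Pi_A\varepsilon\|^2\le6\nu(|A|+1)\quad\text{for all }A.
$$
On this event, $h_m=X(\beta^*-\beta(t_m))$ satisfies
$$
2L(\beta(t_m))-2L(\beta^*)=\|h_m\|^2+2\varepsilon^{tr}h_m\ge\|h_m\|^2/2-12\nu m .
$$
By the definition of $\hat m$,
$$
\|h_{\hat m}\|^2\le4\min_m\{L(\beta(t_m))-L(\beta^*)+6\nu m\}.
$$
Take $H=n^2$ and $m=\lceil\Psi(H)B/\sqrt\nu\rceil$. Since $\|y\|/B\le1+2\sqrt n$ and $1\le B/\sqrt\nu\le n$, Theorem 4 applies for large $n$. The minimum is then at most $\{1+12\Psi(H)\}B\sqrt\nu$. $\square$

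No stopping rule gives such a result when $\tau<1$.

**Example 1.** Let $\tau<\omega<1$, $p=n$, $X^{tr}X=(1-\omega)I+\omega\mathbf 1\mathbf 1^{tr}$ and $\beta^*=(1,0,\ldots,0)^{tr}$, with $\sigma$ fixed. Since $\max_j|x_j^{tr}\varepsilon|\to0$ in probability, all variables enter at time zero with probability tending to one. The fit is then $(I-e^{-tXX^{tr}})y$.

Let $\Pi$ project onto the $(n-1)$-dimensional eigenspace of $XX^{tr}$ for the eigenvalue $1-\omega$. On that space the fit is a scalar multiple of $\Pi y$. Its squared error is therefore at least
$$
\inf_c\|(1-c)\Pi x_1-c\,\Pi\varepsilon\|^2\ \longrightarrow\ \frac{(1-\omega)\sigma^2}{1-\omega+\sigma^2}>0
$$
in probability, simultaneously for all $t$.

## 6. DISCUSSION

The two parts of Zhang's selector have separate roles. The no-exit rule gives the rate in time, because it never leaves a nonzero coefficient frozen. The hard entrance rule converts that rate into a bound on model size, and hence on prediction error.

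The proof of Theorem 1 also covers trajectories in which a variable may leave only when $|\beta_j|\le\epsilon$, as in the exit policy (4.9) of Zhang (2007). One replaces $a$ by $\tau(\|b\|_1+p\epsilon)$. In particular, exits at zero leave the bound unchanged.

Several points remain open. The exponent $1/300$ in Theorem 3 was not optimized, and we do not know the true worst-case exponent of the TGD. We do not know whether $\Psi$ can be replaced by a power of the logarithm, or whether the NTGD is consistent on arbitrary designs at $\tau=1$. Theorems 4 and 5 are proved only for the continuous trajectory and the squared loss.

## REFERENCES

- Barron, A. R., Cohen, A., Dahmen, W., and DeVore, R. A. (2008), "Approximation and Learning by Greedy Algorithms," *The Annals of Statistics*, 36, 64–94.
- Blumensath, T., and Davies, M. E. (2008), "Gradient Pursuits," *IEEE Transactions on Signal Processing*, 56, 2370–2382.
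- Borwein, P., and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities*, New York: Springer.
- Combettes, C. W., and Pokutta, S. (2019), "Blended Matching Pursuit," in *Advances in Neural Information Processing Systems*, 32.
- DeVore, R. A., and Temlyakov, V. N. (1996), "Some Remarks on Greedy Algorithms," *Advances in Computational Mathematics*, 5, 173–187.
- Friedman, J. H., and Popescu, B. E. (2004), "Gradient Directed Regularization," Technical Report, Stanford University, Department of Statistics.
- Jones, L. K. (1992), "A Simple Lemma on Greedy Approximation in Hilbert Space and Convergence Rates for Projection Pursuit Regression and Neural Network Training," *The Annals of Statistics*, 20, 608–613.
- Klusowski, J. M., and Siegel, J. W. (2023), "Sharp Convergence Rates for Matching Pursuit," arXiv:2307.07679.
- Livshitz, E. D., and Temlyakov, V. N. (2003), "Two Lower Estimates in Greedy Approximation," *Constructive Approximation*, 19, 509–523.
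- Locatello, F., Raj, A., Karimireddy, S. P., Rätsch, G., Schölkopf, B., Stich, S. U., and Jaggi, M. (2018), "On Matching Pursuit and Coordinate Descent," in *Proceedings of the 35th International Conference on Machine Learning*.
- Raskutti, G., Wainwright, M. J., and Yu, B. (2011), "Minimax Rates of Estimation for High-Dimensional Linear Regression Over $\ell_q$-Balls," *IEEE Transactions on Information Theory*, 57, 6976–6994.
- Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010), "Trading Accuracy for Sparsity in Optimization Problems With Sparsity Constraints," *SIAM Journal on Optimization*, 20, 2807–2832.
- Zhang, C.-H. (2007), "Continuous Generalized Gradient Descent," *Journal of Computational and Graphical Statistics*, 16, DOI: 10.1198/106186007X238846.
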